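# An optimal lower bound on the Quantum Advantage in Exact Learning under a Known Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Bab Hadiashar, Nayak, and Sinha [5] proved that the Quantum Coupon Collector problem needs as many quantum samples as classical ones, down to the leading constant, when the error is a small constant and the set contains at most half the universe. In this paper, we show that no lower bound of this strength holds for any class of Boolean functions under a known distribution. If such a class can be learnt exactly from $T$ classical samples with constant error $\delta\in(0,1/2)$, then it can be learnt with the same error from $(1/2+o(1))T$ quantum samples as $T\to\infty$, uniformly over classes and distributions. The constant $1/2$ is optimal for every such $\delta$. For functions with $q$ labels, and with an arbitrarily small increase in error, the factor saved is asymptotically at least $\big(\frac{\sqrt q+2}{\sqrt q+1}\big)^2$. No larger factor is valid for all classes and all error probabilities in $(0,1)$.

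We then consider the task of computing an arbitrary function of a Boolean concept, again under a known distribution. If $T\to\infty$ classical samples achieve vanishing error, then so do $(1/2+o(1))T$ quantum samples. Both results come from exact comparisons between pure-state channels and erasure channels, which hold in the presence of arbitrary quantum side information.

## 1 Introduction

Suppose we wish to identify an unknown Boolean function from its values at random points. We know a class that contains the function, and the distribution of the points. How many samples can we save if they are given in superposition, as in the model of Bshouty and Jackson [8]? For special classes, such as parities, the saving is very large. For a class without any useful structure, one might expect none.

The known lower bounds support this expectation. Arunachalam and de Wolf [4] showed that quantum samples save at most a constant factor in the distribution-free PAC and agnostic models. Bab Hadiashar, Nayak, and Sinha [5] recovered these bounds by estimating the Holevo information of the samples. They also studied the Quantum Coupon Collector problem of Arunachalam, Belovs, Childs, Kothari, Rosmanis, and de Wolf [3], in which a $k$-element subset of $[n]$ is to be learnt from uniform superpositions over its elements. For small constant error, they proved the lower bound
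$$(1-o(1))\,k\ln\min\{k,\,n-k+1\},$$
which Nayak and Sinha [17] later matched with an algorithm. When $k\le n/2$, this equals the classical sample complexity, *including the leading constant*. It is natural to ask which Boolean concept classes admit an equally sharp lower bound.

We show that, under a known distribution, there are none. Let $T_{\rm C}(\delta)$ and $T_{\rm Q}(\delta)$ be the numbers of classical and quantum samples needed to identify the concept with worst-case error $\delta$. For every constant $\delta\in(0,1/2)$, every Boolean class on a finite domain, and every known distribution,
$$T_{\rm Q}(\delta)\ \le\ \tfrac12\,T_{\rm C}(\delta)+O\big(T_{\rm C}(\delta)^{11/12}\big), \tag{1.1}$$
where the implied constant depends only on $\delta$ (Corollary 4.6). The factor $1/2$ is attained by the class of singletons and by the class of all functions (Theorems 5.2 and 5.3).

We also determine how the guaranteed saving depends on the number $q$ of labels. Define
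$$\kappa_q:=\left(\frac{\sqrt q+2}{\sqrt q+1}\right)^2,$$
so that $\kappa_2=2$, $\kappa_4=16/9$, and $\kappa_q=1+\Theta(q^{-1/2})$. For all constants $q\ge2$, $\delta\in(0,1)$, and $\eta>0$, we have
$$T_{\rm Q}(\delta+\eta)\ \le\ T_{\rm C}(\delta)/\kappa_q+O\big(T_{\rm C}(\delta)^{3/4}\big) \tag{1.2}$$
(Theorem 4.5), and $\kappa_q$ is the largest constant for which this holds for all $\delta$ and $\eta$. For $q>2$ and a single fixed $\delta$, we determine the best constant only to the extent that it is $1+\Theta_\delta(q^{-1/2})$.

The saving extends beyond identification. Consider any function of a Boolean concept, for instance the answer to a property testing problem. If $T\to\infty$ classical samples from a known distribution determine it with error $o(1)$, then so do $(1/2+o(1))T$ quantum samples (Theorem 4.7). All our results concern the number of samples. We make no claim about running time, or about the distribution-free models.

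These bounds cannot be obtained by generating the classical samples from the quantum ones. For any two concepts, $T$ classical samples have the same fidelity as $T$ quantum samples, and no channel decreases fidelity. We therefore compare the optimal success probabilities directly.

When the number of samples is Poisson distributed, the classical learner sees the truth table through an erasure channel. A learner with the corresponding *superposition* over sample numbers sees it through a pure-state channel. We prove that, for every binary code and every prior, the pure-state channel with overlap $\omega$ has no larger decoding error than the erasure channel with erasure probability $\omega^2$ (Theorem 3.2). The same holds for every test between two sets of codewords (Theorem 3.5).

A learner with a fixed number of samples does not have this superposition, and has to prepare it. Here we use the information-theoretic quantities of Ref. [5] in the opposite direction. We bound the Holevo information from *below*, and deduce that the samples determine an approximation to the concept. Used coherently, the approximation lets us add or remove samples with little disturbance.

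The closest earlier result we know concerns linear codes. An entropy inequality of Samorodnitsky [21] (see also Hązła [10]), combined with the duality between the pure-state channel and the binary symmetric channel [19, 20], gives our bound on Holevo information (Corollary 3.3) for the uniform prior on a binary linear code. That argument needs linearity, and it compares entropies rather than error probabilities. Comparing channels one coordinate at a time goes back to Körner and Marton [13]. Naik [16] uses Poisson superpositions of samples to prove lower bounds, which requires only the easy passage from the superposition to a fixed number of samples. We need the reverse passage.

**Organization of the paper.** Section 2 contains the definitions and the standard results we use. Section 3 proves the exact comparisons for Poisson samples, and Section 4 transfers them to a fixed number of samples. Section 5 shows that the constants are optimal. Two lemmas on classical learners are proved in Appendix A.

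## 2 Preliminaries

**Some notation.** Logarithms and entropies are natural. For a unit vector $|\phi\rangle$, we write $\phi:=|\phi\rangle\langle\phi|$. The trace norm is $\|\cdot\|_1$, the entrywise product is $\circ$, and $\mathbb I,\mathbb J$ are the identity and all-ones matrices. We denote the Poisson and binomial distributions by $\mathrm{Poi}_t$ and $\mathrm{Bin}_{m,p}$.

**Probability.** For distributions $P,Q$, let $\mathrm{BC}(P,Q):=\sum_k\sqrt{P(k)Q(k)}$. Then $1-\mathrm{BC}(P,Q)=\frac12\|\sqrt P-\sqrt Q\|^2$, and this is at most the total variation distance. The total variation distance between $\mathrm{Bin}_{m,p}$ and $\mathrm{Poi}_{mp}$ is at most $p$ [6]. Moreover, $\mathrm{BC}(\mathrm{Poi}_a,\mathrm{Poi}_b)=e^{-(\sqrt a-\sqrt b)^2/2}$. For $m\ge0$ and $r\ge1$, the triangle inequality therefore gives
$$1-\mathrm{BC}(\mathrm{Bin}_{m,p},\mathrm{Bin}_{r,p})\ \le\ 3\Big(2p+\frac p2(\sqrt m-\sqrt r)^2\Big)\ \le\ 6p+\frac{3p(m-r)^2}{2r}. \tag{2.1}$$

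**Information theory.** We refer to Refs. [9, 23] for entropy $\mathrm H$, mutual information $\mathrm I$, and the Fano and Data Processing inequalities. We also use the Slepian–Wolf theorem [9]. Given $n$ independent copies of a pair $(C,Y)$ of finite random variables, it provides a function $G_n$ of $C^n$ with $\mathrm H(G_n)\le n\mathrm H(C|Y)+o(n)$ such that $C^n$ can be recovered from $(Y^n,G_n)$ with error $o(1)$.

**State discrimination.** Two families of pure states with the same Gram matrix are related by an isometry, and we identify them. For a finite family $(R_i)$ of positive semidefinite operators, semidefinite programming duality [23] gives
$$\operatorname{guess}(R_i):=\max_{\text{measurement }M}\sum_i\operatorname{Tr}(M_iR_i)=\min\{\operatorname{Tr}\Lambda:\Lambda\succeq R_i\text{ for all }i\}. \tag{2.2}$$
The value for an empty family is $0$.

Consider a classical-quantum state $\sum_b|b\rangle\langle b|^L\otimes R_b^B$, and let $\rho:=\sum_bR_b$. The *pretty good measurement* has operators $\rho^{-1/2}R_b\rho^{-1/2}$ on the support of $\rho$. Since the sandwiched Rényi divergence is monotone in its order [15], its success probability satisfies
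$$\sum_b\operatorname{Tr}\big(\rho^{-1/2}R_b\rho^{-1/2}R_b\big)\ \ge\ e^{-\mathrm H(L|B)}\ \ge\ 1-\mathrm H(L|B). \tag{2.3}$$

The norm $\gamma_2(A)$ of a matrix $A$ is the minimum of $\max_{i,j}\|u_i\|\|v_j\|$ over all factorizations $A_{ij}=\langle u_i|v_j\rangle$. It is submultiplicative under $\circ$, and equals $1$ for a Gram matrix of unit vectors.

**Theorem 2.1** ([3, Section 3.4]). *Let $G$ be the Gram matrix of finitely many unit vectors $|v_c\rangle$, let $f$ be a function of $c$, and let $F_{cc'}:=\mathbf 1[f(c)\ne f(c')]$. Let $\epsilon$ be the least worst-case error in determining $f(c)$ from $|v_c\rangle$. Then $\epsilon\le\gamma_2(G\circ F)\le4\sqrt\epsilon$.*

**Exact learning.** A *concept class with $q$ labels* is a set $\mathscr C$ of functions from a finite domain $\mathcal X$ to $\{0,\dots,q-1\}$, where $q\ge2$. It is *Boolean* if $q=2$. The learner knows $\mathscr C$ and a distribution $D$ on $\mathcal X$. A classical sample of $c\in\mathscr C$ is a pair $(x,c(x))$ with $x\sim D$, and a quantum sample is
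$$|\psi_c\rangle:=\sum_x\sqrt{D(x)}\,|x,c(x)\rangle.$$
With $d(c,c'):=\Pr_{x\sim D}[c(x)\ne c'(x)]$, we have $\langle\psi_c|\psi_{c'}\rangle=1-d(c,c')$.

A learner outputs a member of $\mathscr C$. It has *error $\delta$* if, for every $c$, it outputs $c$ with probability at least $1-\delta$. The least numbers of classical and quantum samples that achieve this are $T_{\rm C}(\delta)$ and $T_{\rm Q}(\delta)$. Measuring the samples shows that $T_{\rm Q}(\delta)\le T_{\rm C}(\delta)$.

A *prior* is a distribution $\pi$ on $\mathscr C$, and $C$ denotes a concept drawn from it. By the minimax theorem, the least worst-case error equals the maximum over priors of the least average error. The same is true when the task is to compute a function of the concept.

**Poisson samples.** A *Poisson classical sample of intensity $t$* consists of $J\sim\mathrm{Poi}_t$ classical samples. The numbers of occurrences of the points are independent and do not depend on $c$. So this is equivalent to receiving the truth table of $c$ with each entry $c(x)$ erased independently with probability $e^{-tD(x)}$. We write an entry $b$ erased with probability $\lambda$ as
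$$E_\lambda(b):=\lambda|?\rangle\langle?|+(1-\lambda)|b\rangle\langle b|.$$

A *Poisson quantum sample of intensity $t$* is the state
$$|\Psi_c^t\rangle:=\bigoplus_{j\ge0}\sqrt{\mathrm{Poi}_t(j)}\;|\psi_c\rangle^{\otimes j}. \tag{2.4}$$
These states have inner products $e^{-td(c,c')}$. Let $|\phi_0^\omega\rangle,\dots,|\phi_{q-1}^\omega\rangle\in\mathbb C^q$ be unit vectors with all pairwise inner products equal to $\omega\in[0,1]$. Comparing Gram matrices, for every integer $\ell\ge1$ we may identify
$$|\Psi_c^t\rangle=\bigotimes_{x\in\mathcal X}|\phi_{c(x)}^{\omega_x}\rangle^{\otimes\ell},\qquad\omega_x:=e^{-tD(x)/\ell}. \tag{2.5}$$

## 3 Learning from Poisson samples

In this section, we replace the factors in Eq. (2.5), one at a time, by outputs of erasure channels. At each step the remaining factors act as quantum side information.

### 3.1 Exact learning

The appropriate erasure probability is
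$$\lambda_q(\omega):=1-(1-\omega)\left(\frac{q-2+\sqrt{1+(q-1)\omega}}{q-1}\right)^2. \tag{3.1}$$
Note that $\lambda_2(\omega)=\omega^2$. Since $q-2+\sqrt q=(\sqrt q+2)(\sqrt q-1)$, we also have
$$\lim_{\omega\to1}\frac{1-\lambda_q(\omega)}{1-\omega}=\kappa_q. \tag{3.2}$$

**Lemma 3.1.** *Let $(R_i)$ be a finite family of positive semidefinite operators, and give each index $i$ a label $b(i)\in\{0,\dots,q-1\}$. For $\omega\in[0,1]$ and $\lambda:=\lambda_q(\omega)$,*
$$\operatorname{guess}\big(R_i\otimes\phi^\omega_{b(i)}\big)\ \ge\ \operatorname{guess}\big(R_i\otimes E_\lambda(b(i))\big).$$

**Proof:** The case $\omega=1$ is trivial, so let $\omega<1$ and drop the superscript. The right hand side equals
$$\lambda\operatorname{guess}(R_i)+(1-\lambda)\sum_b\operatorname{guess}(R_i:b(i)=b). \tag{3.3}$$

We first construct a measurement that favours a given label $a$, in the manner of the Kennedy receiver [12]. The $q-1$ vectors $|\phi_b\rangle-\omega|\phi_a\rangle$, for $b\ne a$, are orthogonal to $|\phi_a\rangle$. Their Gram matrix is $K:=(1-\omega)(\mathbb I+\omega\mathbb J)$. Hence the orthogonal complement of $|\phi_a\rangle$ has an orthonormal basis $(|e_b\rangle:b\ne a)$ with $\langle e_b|\phi_{b'}\rangle=(\sqrt K)_{bb'}$.

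The eigenvalues of $K$ are $(1-\omega)(1+(q-1)\omega)$, once, and $1-\omega$, with multiplicity $q-2$. The diagonal entries of $\sqrt K$ are all equal, so they equal $\sqrt{1-\lambda}$. Thus the measurement in the basis $\{|\phi_a\rangle\}\cup\{|e_b\rangle\}$ identifies $\phi_a$ with certainty, and every other $\phi_b$ with probability $1-\lambda$.

Next, consider a family $(\Lambda_b)$ with one positive semidefinite operator for each label. Measure the first register optimally for this family. On outcome $a$, measure the second register so as to favour $a$. A correct outcome is always kept, and a wrong one is corrected with probability $1-\lambda$. Therefore
$$\operatorname{guess}(\Lambda_b\otimes\phi_b)\ \ge\ \lambda\operatorname{guess}(\Lambda_b)+(1-\lambda)\sum_b\operatorname{Tr}\Lambda_b. \tag{3.4}$$

We reduce the general case to this one by duality. Let $\Lambda$ be positive definite with $\Lambda\succeq R_i\otimes\phi_{b(i)}$ for all $i$. Let $V_b:=\mathbb I\otimes|\phi_b\rangle$, and define the shorted operators [2]
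$$\Lambda_b:=(V_b^*\Lambda^{-1}V_b)^{-1}.$$
For any $R\succeq0$,
$$R\otimes\phi_b\preceq\Lambda\iff\|\Lambda^{-1/2}V_bR^{1/2}\|\le1\iff R^{1/2}\Lambda_b^{-1}R^{1/2}\preceq\mathbb I\iff R\preceq\Lambda_b.$$
It follows that $\Lambda_b\otimes\phi_b\preceq\Lambda$ for all $b$, and that $R_i\preceq\Lambda_{b(i)}$ for all $i$.

By Eq. (2.2), the first property gives $\operatorname{Tr}\Lambda\ge\operatorname{guess}(\Lambda_b\otimes\phi_b)$. The second gives
$$\operatorname{guess}(\Lambda_b)\ge\operatorname{guess}(R_i)\qquad\text{and}\qquad\operatorname{Tr}\Lambda_b\ge\operatorname{guess}(R_i:b(i)=b).$$
By Eq. (3.4), $\operatorname{Tr}\Lambda$ is at least the expression in Eq. (3.3). Taking the infimum over $\Lambda$ proves the lemma. ∎

**Theorem 3.2.** *For every class with $q$ labels, every distribution $D$, every prior, and every $t>0$, the least average error in identifying the concept from a Poisson quantum sample of intensity $t$ is at most that from a Poisson classical sample of intensity $\kappa_qt$.*

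**Proof:** The optimal quantum success probability is $\operatorname{guess}(\pi(c)\Psi_c^t)$. Fix $\ell$, and apply Lemma 3.1 to each of the $\ell|\mathcal X|$ factors in Eq. (2.5) in turn. In each application, $R_c$ is $\pi(c)$ times the tensor product of all the other factors, including those already replaced. The success probability does not increase at any step.

At the end we have a classical experiment, in which the entries $c(x)$ are erased independently with probabilities $\lambda_q(e^{-tD(x)/\ell})^\ell$. By Eq. (3.2), these tend to $e^{-\kappa_qtD(x)}$ as $\ell\to\infty$. The optimal success probability is continuous in the erasure probabilities, so the theorem follows. ∎

### 3.2 Holevo information

As Theorem 3.2 holds for all classes and priors, it also yields a lower bound on Holevo information.

**Corollary 3.3.** *For any prior, let $B$ hold a Poisson quantum sample of $C$ of intensity $t$, and let $Y$ be a Poisson classical sample of intensity $\kappa_qt$. Then $\mathrm H(C|B)\le\mathrm H(C|Y)$.*

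**Proof:** View $n$ independent concepts as a single concept on $\mathcal X\times[n]$, with distribution $D(x)/n$. A Poisson sample of this concept of intensity $nt$ consists of $n$ independent Poisson samples of intensity $t$.

Let $G_n$ be given by the Slepian–Wolf theorem, with $Y$ viewed as a partly erased truth table. Apply Theorem 3.2 to the prior of $C^n$ conditioned on each value of $G_n$. We conclude that $C^n$ can be recovered from $(B^n,G_n)$ with error $o(1)$. By the Data Processing and Fano inequalities, $\mathrm H(C^n|B^nG_n)=o(n)$. Hence
$$n\mathrm H(C|B)\ \le\ \mathrm H(G_n)+\mathrm H(C^n|B^nG_n)\ \le\ n\mathrm H(C|Y)+o(n).$$
Dividing by $n$ and taking the limit gives the claim. ∎

### 3.3 Testing properties

When we test a property, the correct answer no longer determines the label at a point, so Lemma 3.1 does not apply. For Boolean labels we use the following inequality instead.

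**Lemma 3.4.** *For Hermitian operators $P,Q$ and $\omega\in[0,1]$,*
$$\|P\otimes\phi_0^\omega+Q\otimes\phi_1^\omega\|_1\ \ge\ \omega^2\|P+Q\|_1+(1-\omega^2)\big(\|P\|_1+\|Q\|_1\big).$$

**Proof:** Let $s:=\sqrt{1-\omega^2}$. For the rows, use the orthonormal basis of $\mathbb C^2$ in which $|\phi_0^\omega\rangle=(1,0)$ and $|\phi_1^\omega\rangle=(\omega,s)$. For the columns, use the one in which $|\phi_1^\omega\rangle=(1,0)$ and $|\phi_0^\omega\rangle=(\omega,s)$. The operator on the left becomes
$$M:=\begin{pmatrix}\omega(P+Q)&sP\\ sQ&0\end{pmatrix}.$$
Choose Hermitian unitaries $U,V,W$ such that $UP=|P|$, $VQ=|Q|$, and $W(P+Q)=|P+Q|$. As in Parrott's theorem [18], we complete three prescribed blocks to a contraction:
$$Z:=\begin{pmatrix}\omega W&sU\\ sV&-\omega VWU\end{pmatrix}.$$
Direct multiplication gives $ZZ^*=\mathbb I$. So $\|M\|_1\ge\operatorname{Tr}(Z^*M)$, which is the right hand side of the claim. ∎

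**Theorem 3.5.** *Let $\mathscr C$ be Boolean and $f:\mathscr C\to\{0,1\}$. For every $D$, every prior, and every $t>0$, the least average error in determining $f(c)$ from a Poisson quantum sample of intensity $t$ is at most that from a Poisson classical sample of intensity $2t$. The same holds for the worst-case error.*

**Proof:** Given states $\rho_c$, the least average error is $\frac12-\frac12\|\sum_c(-1)^{f(c)}\pi(c)\rho_c\|_1$, by the Holevo–Helstrom theorem [23]. Start with the states in Eq. (2.5), with $\ell=1$. For a point $x$, grouping the terms by $c(x)$ puts the sum in the form $P\otimes\phi_0^{\omega_x}+Q\otimes\phi_1^{\omega_x}$.

The right hand side of Lemma 3.4 is then the trace norm of $P\otimes E_{\omega_x^2}(0)+Q\otimes E_{\omega_x^2}(1)$. So replacing this factor by the erasure channel does not increase the trace norm. We do this for every $x$, and note that $\omega_x^2=e^{-2tD(x)}$. The worst-case statement follows from the minimax theorem. ∎

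## 4 Learning from a fixed number of samples

In this section, we derive the bounds stated in the introduction.

### 4.1 Technical preparations

We need two properties of classical learners, whose proofs we defer to Appendix A. The first is a strong form of the Fano inequality, of a kind known for channel codes with bounded maximal error (see, e.g., Ref. [14]).

**Lemma 4.1.** *Suppose a class with $q$ labels can be learnt with error $\delta<1$ from $T\ge1$ classical samples $Z^T$. Then, for every prior,*
$$\mathrm H(C|Z^T)\ \le\ H_0:=\sqrt{8qT/(1-\delta)}.$$

The second says that a few more samples reduce the error by a definite amount.

**Lemma 4.2.** *Suppose a class can be learnt with error $\delta<1/2$ from $T$ classical samples. For every integer $1\le m\le T$, it can be learnt from $T+2m$ classical samples with error $\delta-\frac12\delta(1-2\delta)(m/T)^2$.*

### 4.2 Approximating the concept

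We first show that slightly more than $T/\kappa_q$ quantum samples give a good approximation to the concept. Entropy is convenient here, since measuring the number of samples in Eq. (2.4) changes it very little.

**Lemma 4.3.** *Under the hypothesis of Lemma 4.1, let $t:=T/\kappa_q$ and $N_0:=\lceil t+\sqrt{2t}\,\rceil$. For every prior and every integer $r\ge1$, there is a measurement of $N_0+r$ quantum samples whose outcome $h\in\mathscr C$ satisfies $\mathbb E\,d(C,h)\le6H_0/r$.*

**Proof:** Let $Y$ be a Poisson classical sample of intensity $T$. The expected shortfall of its size below $T$ is at most $\sqrt T$, and each sample carries information at most $\ln q$. By Lemma 4.1,
$$\mathrm H(C|Y)\le H_0+\sqrt T\ln q\le2H_0.$$
Let $B$ hold $\Psi_C^t$. These states are pure, so Corollary 3.3 gives $\mathrm H(B)=\mathrm I(C:B)\ge\mathrm H(C)-2H_0$.

Let $B_1,B_2,\dots$ hold individual quantum samples, and define
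$$s_j:=\mathrm H(B_1\cdots B_j)=\mathrm I(C:B_1\cdots B_j).$$
This sequence is non-decreasing and bounded by $\mathrm H(C)$. Dephasing the index $j$ in Eq. (2.4) does not decrease entropy, so $\mathrm H(B)\le\mathrm H(J)+\mathbb E\,s_J$ for $J\sim\mathrm{Poi}_t$. Comparison with the geometric distribution gives $\mathrm H(J)\le1+\ln(1+t)\le H_0$. Thus $\mathbb E[\mathrm H(C)-s_J]\le3H_0$.

By the Chebyshev inequality, $\Pr[J\le N_0]\ge1/2$, and so $\mathrm H(C)-s_{N_0}\le6H_0$. Hence there is a $j$ with $N_0\le j<N_0+r$ such that
$$\frac{6H_0}r\ \ge\ s_{j+1}-s_j\ =\ \mathrm I(C:B_{j+1}|B_1\cdots B_j)\ \ge\ \mathbb E_{x\sim D}\,\mathrm H(C(x)|B_1\cdots B_j).$$
The last step follows by measuring $B_{j+1}$ in the standard basis.

Let $h$ be the outcome of the pretty good measurement for $C$ on $B_1\cdots B_j$. For every $x$, adding up its operators according to the value of $h(x)$ gives the pretty good measurement for $C(x)$. (Ref. [1] also bounds the expected Hamming error of this measurement through its error on single symbols.) By Eq. (2.3),
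$$\Pr[h(x)\ne C(x)]\le\mathrm H(C(x)|B_1\cdots B_j).$$
Averaging over $x\sim D$ proves the lemma. ∎

An approximation is enough to prepare a Poisson quantum sample, and the samples used to find it are not lost.

**Lemma 4.4.** *Suppose a measurement $(M_h:h\in\mathscr C)$ of $N_1$ quantum samples satisfies $\mathbb E\,d(c,h)=\epsilon_c$ when the concept is $c$. Let $r\ge1$ be an integer and $N:=N_1+r$. There is a channel that, for every $c$, maps $\psi_c^{\otimes N}$ to a state $\sigma_c$ with*
$$\tfrac12\|\sigma_c-\Psi_c^N\|_1\ \le\ \sqrt{2N/r^2+30\,\epsilon_cN/r}.$$

**Proof:** For $h\in\mathscr C$ and $m\ge0$, define a map $V_{h,m}$ on the symmetric subspace of $m$ registers by
$$\big(a|\psi_h\rangle+|v\rangle\big)^{\otimes m}\ \longmapsto\ \bigoplus_{k=0}^m\binom mk^{1/2}a^{m-k}\,|v\rangle^{\otimes k},\qquad|v\rangle\perp|\psi_h\rangle.$$
By the binomial theorem this preserves inner products, so it extends to an isometry. We regard the images for all $m$ as subspaces of one direct sum over $k\ge0$. Then $L_{h,m}:=V_{h,m}^*V_{h,r}$ is a contraction from $r$ registers to $m$ registers.

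Write $|\psi_c\rangle=\sqrt{1-p}\,|\psi_h\rangle+|v\rangle$ with $|v\rangle\perp|\psi_h\rangle$. Here $p=\|v\|^2=1-(1-d(c,h))^2\le2d(c,h)$. We have
$$\langle\psi_c|^{\otimes m}L_{h,m}|\psi_c\rangle^{\otimes r}=\mathrm{BC}(\mathrm{Bin}_{m,p},\mathrm{Bin}_{r,p}).$$

The operator $\sum_hM_h\otimes L_{h,m}$ is also a contraction. Indeed, it applies the isometry $\sum_h\sqrt{M_h}\otimes|h\rangle$, then $L_{h,m}$ controlled on $h$, and then the adjoint of that isometry. It follows that the map
$$L:\ |\xi\rangle\ \longmapsto\ \bigoplus_{j\ge N_1}\sqrt{\mathrm{Poi}_N(j)}\ \Big(\sum_hM_h\otimes L_{h,j-N_1}\Big)|\xi\rangle$$
is a contraction.

Let $J\sim\mathrm{Poi}_N$, and independently let $h$ be the outcome of the measurement on $\psi_c^{\otimes N_1}$. Then
$$1-\zeta_c:=\langle\Psi_c^N|L|\psi_c\rangle^{\otimes N}=\mathbb E\big[\mathbf 1[J\ge N_1]\;\mathrm{BC}(\mathrm{Bin}_{J-N_1,p},\mathrm{Bin}_{r,p})\big].$$
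Since $\mathbb E(J-N_1-r)^2=N$, the Chebyshev inequality and Eq. (2.1) give
$$\zeta_c\ \le\ \frac N{r^2}+2\epsilon_c\Big(6+\frac{3N}{2r}\Big)\ \le\ \frac N{r^2}+\frac{15\,\epsilon_cN}r.$$
Take any channel that has $L$ as one of its Kraus operators. Its output satisfies $\langle\Psi_c^N|\sigma_c|\Psi_c^N\rangle\ge(1-\zeta_c)^2\ge1-2\zeta_c$. By the Fuchs–van de Graaf inequality [23], $\frac12\|\sigma_c-\Psi_c^N\|_1\le\sqrt{2\zeta_c}$. ∎

### 4.3 Sample complexity of exact learning

**Theorem 4.5.** *Suppose a class with $q$ labels can be learnt under a known distribution with error $\delta<1$ from $T\ge1$ classical samples. For every integer $r$ with $\sqrt T\le r\le T$, it can be learnt from at most $T/\kappa_q+5r$ quantum samples with error at most*
$$\delta+60\Big(\frac q{1-\delta}\Big)^{1/4}\,\frac{T^{3/4}}r.$$

**Proof:** Let $N:=N_0+2r$, with $N_0$ as in Lemma 4.3. Then $N\le T/\kappa_q+5r\le6T$ and $\kappa_qN\ge T+2r$. By the minimax theorem, it suffices to bound the least average error under an arbitrary prior.

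Apply Lemma 4.4 with $N_1:=N_0+r$ and the measurement from Lemma 4.3. By concavity of the square root, the average trace distance between the output and $\Psi_C^N$ is at most
$$\frac{\sqrt{2N+180NH_0}}r\ \le\ \frac{34\sqrt{TH_0}}r.$$

We now apply the optimal measurement for $\Psi_C^N$. By Theorem 3.2, its average error on $\Psi_C^N$ is at most that of any classical learner with a Poisson sample of intensity $T+2r$. Such a sample has size less than $T$ with probability at most $(T+2r)/(4r^2)\le\sqrt{TH_0}/r$. Otherwise, the given classical learner can be run on it.

The total error is thus at most $\delta+35\sqrt{TH_0}/r$. Substituting the value of $H_0$, and using $35\cdot8^{1/4}<60$, completes the proof. ∎

Taking $r$ to be a large multiple of $T^{3/4}$ gives Eq. (1.2). (If this $r$ exceeds $T$, that bound follows from $T_{\rm Q}\le T_{\rm C}$.) When $\delta<1/2$, the increase in error can be removed.

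**Corollary 4.6.** *For every $q\ge2$ and $\delta\in(0,1/2)$, there is a constant $K$ such that, for every class with $q$ labels and every known distribution,*
$$T_{\rm Q}(\delta)\ \le\ T_{\rm C}(\delta)/\kappa_q+K\,T_{\rm C}(\delta)^{11/12}.$$

**Proof:** Let $T:=T_{\rm C}(\delta)$, which we may assume is positive and finite. Apply Lemma 4.2 with $m:=\lceil T^{11/12}\rceil$. We get a classical learner with $T':=T+2m\le3T$ samples and error at most $\delta-\frac12\delta(1-2\delta)T^{-1/6}$.

Let $r:=\lceil K'T^{11/12}\rceil$ for a constant $K'\ge2$, so that $r\ge\sqrt{T'}$. If $r>T'$, then $T_{\rm Q}(\delta)\le T\le r$ and we are done. Otherwise, Theorem 4.5 gives a quantum learner with at most $T'/\kappa_q+5r$ samples. Its additional error is at most $60(2q)^{1/4}3^{3/4}\,T^{-1/6}/K'$. For $K'$ large enough in terms of $q$ and $\delta$, the total error is at most $\delta$. ∎

### 4.4 Sample complexity of computing a function of the concept

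The samples that suffice to test a property may be far too few to approximate the concept. So we transfer Theorem 3.5 differently, by expanding the Gram matrix in a Poisson–Charlier series. The resulting bound is useful when the error is small.

**Theorem 4.7.** *Let $\mathscr C$ be Boolean, and let $f$ be any function on $\mathscr C$. Suppose that $T\ge1$ classical samples from a known distribution determine $f(c)$ with worst-case error $\delta$. For every $\beta\in(0,1/3]$, it can be determined from $N:=\lceil(1+3\beta)T/2\rceil$ quantum samples with worst-case error at most*
$$64\Big(\delta+\frac2{\beta^2T}\Big)^{1/(9\ln(1/\beta))}.$$
*In particular, if $T\to\infty$ and $\delta\to0$, then $(1/2+o(1))T$ quantum samples achieve error $o(1)$.*

**Proof:** Let $\delta':=\delta+2/(\beta^2T)$. We may assume $\delta'\le1$. Let $t:=(1-\beta)N$, so that $2t\ge(1+\beta)T$. By the Chebyshev inequality, a Poisson classical sample of intensity $2t$ determines $f(c)$ with error at most $\delta'$.

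Let $G_t$ be the Gram matrix of the states $\Psi_c^t$, and let $F$ be as in Theorem 2.1. For a Boolean function $\chi$ on the range of $f$, let $F_\chi$ be the analogous matrix for the property $\chi(f(c))$. Theorems 3.5 and 2.1 give $\gamma_2(G_t\circ F_\chi)\le4\sqrt{\delta'}$. For uniformly random $\chi$ we have $F=2\,\mathbb E F_\chi$, so
$$\epsilon:=\gamma_2(G_t\circ F)\le8\sqrt{\delta'}.$$
We also have $\gamma_2(F)\le2$, since $\mathbb J-F$ is a Gram matrix of unit vectors.

Let $U_{cc'}:=1-2d(c,c')$. This is the Gram matrix of the unit vectors $\sum_x(-1)^{c(x)}\sqrt{D(x)}\,|x\rangle$. For a power series $g(u)$, let $\|g\|$ be the sum of the absolute values of its coefficients, and let $g[U]$ be obtained by applying $g$ entrywise. Then $\gamma_2(g[U])\le\|g\|$.

Define $g_{k,\mu}(u):=(u-1)^ke^{\mu(u-1)}$, whose coefficients are $\partial_\mu^k\mathrm{Poi}_\mu(j)$. By the Cauchy–Schwarz inequality,
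$$\|g_{k,\mu}\|^2\ \le\ \sum_j\frac{(\partial_\mu^k\mathrm{Poi}_\mu(j))^2}{\mathrm{Poi}_\mu(j)}\ =\ \frac{k!}{\mu^k}.$$
The equality follows by applying $\partial_a^k\partial_b^k$ at $a=b=0$ to the identity $\sum_j\mathrm{Poi}_{\mu+a}(j)\mathrm{Poi}_{\mu+b}(j)/\mathrm{Poi}_\mu(j)=e^{ab/\mu}$.

Fix $\mu:=N/2$. Since $g_{k,\mu}[U]=g_{k,\beta\mu}[U]\circ G_t$, we have two bounds on the same quantity:
$$\gamma_2(g_{k,\mu}[U]\circ F)\ \le\ \sqrt{k!/\mu^k}\,\min\{2,\ \epsilon\beta^{-k/2}\}. \tag{4.1}$$

The Gram matrix $G$ of $N$ quantum samples has entries $((1+U_{cc'})/2)^N$. Thus $G=\sum_ka_k\,g_{k,\mu}[U]$, where
$$\sum_ka_kv^k=(1+v/2)^Ne^{-Nv/2}.$$
For complex $z$, we have $|1+z|^2\le e^{2\operatorname{Re}z+|z|^2}$. So this entire function has modulus at most $e^{\mu|v|^2/4}$. For $k\ge1$, the Cauchy estimate on the circle $|v|^2=2k/\mu$ gives $|a_k|\le(e\mu/2k)^{k/2}$. Using $k!\le e\sqrt k\,(k/e)^k$, we get
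$$|a_k|\sqrt{k!/\mu^k}\ \le\ \sqrt e\,k^{1/4}\,2^{-k/2}\ \le\ 2(4/5)^k.$$
The final bound also holds for $k=0$, as $a_0=1$.

Let $\theta:=2\ln(9/8)/\ln(1/\beta)$, so that $\theta<0.22$ and $\beta^{-\theta/2}=9/8$. Since $\min\{2,y\}\le2y^\theta$ for $y\ge0$, Eq. (4.1) gives
$$\gamma_2(G\circ F)\ \le\ 4\epsilon^\theta\sum_{k\ge0}(9/10)^k\ =\ 40\,\epsilon^\theta\ \le\ 64\,(\delta')^{\theta/2}.$$
The error bound now follows from Theorem 2.1 and $\ln(9/8)>1/9$. For the last statement, take $\beta:=1/\ln\min\{1/\delta,T\}$. ∎

## 5 Optimality of the constants

The examples in this section are symmetric, so the spectrum of the Gram matrix determines how well the samples can be distinguished. We use the following known bound (see, e.g., Ref. [22]).

**Lemma 5.1.** *Suppose the Gram matrix $G$ of $M$ equiprobable pure states is invariant under a transitive group of permutations. Then no measurement identifies the state with probability greater than $(\operatorname{Tr}\sqrt G/M)^2$.*

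**Proof:** By symmetry, every diagonal entry of $\sqrt G$ equals $g:=\operatorname{Tr}\sqrt G/M$. We may take the states to be $\sqrt G\,|c\rangle$. The Cauchy–Schwarz inequality gives $|\langle w|\sqrt G|c\rangle|^2\le g\langle w|\sqrt G|w\rangle$ for every $|w\rangle$. So $g\sqrt G/M$ is feasible in Eq. (2.2), and its trace is $g^2$. ∎

By Eq. (3.1), the function $\sqrt{1-\lambda_q(\omega)}$ is strictly concave on $[0,1]$, with derivative $0$ at $\omega=0$. So $\lambda_q$ increases strictly from $0$ to $1$. For $\delta\in(0,1)$, define $\tau_q(\delta)$ by $\lambda_q(e^{-\tau_q(\delta)})=\delta$.

**Theorem 5.2.** *Let $\mathscr C$ consist of the functions $[n]\to\{0,\dots,q-1\}$ that are non-zero at exactly one point, and let $D$ be uniform. For fixed $q$ and $\delta\in(0,1)$, as $n\to\infty$,*
$$T_{\rm C}(\delta)\le(\ln(1/\delta)+o(1))\,n\qquad\text{and}\qquad T_{\rm Q}(\delta)\ge(\tau_q(\delta)-o(1))\,n.$$

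**Proof:** A classical learner succeeds once it sees the non-zero label. It fails to see this label with probability $(1-1/n)^T$, which gives the first bound.

For the second, fix a positive $\tau<\tau_q(\delta)$ and take $N:=\lfloor\tau n\rfloor$ quantum samples. There are $M=n(q-1)$ concepts. The states for two distinct concepts have inner product $\omega_1:=(1-1/n)^N$ if their non-zero points coincide, and $\omega_2:=(1-2/n)^N$ otherwise. So the eigenvalues of $G$ are

- $1-\omega_1$, with multiplicity $n(q-2)$;
- $1+(q-2)\omega_1-(q-1)\omega_2$, with multiplicity $n-1$; and
- one further eigenvalue, which is at most $M$.

As $n\to\infty$, we have $\omega_1\to\omega:=e^{-\tau}$ and $\omega_2\to\omega^2$. The second eigenvalue tends to $(1-\omega)(1+(q-1)\omega)$. Hence $(\operatorname{Tr}\sqrt G/M)^2\to1-\lambda_q(\omega)<1-\delta$, and Lemma 5.1 gives the claim. ∎

For this class, the asymptotic saving is therefore at most $\ln(1/\delta)/\tau_q(\delta)$. This has three consequences.

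1. For $q=2$, the ratio equals $2$ for every $\delta$. So the constant in Eq. (1.1) is optimal.
2. For every $q$, the ratio tends to $\kappa_q$ as $\delta\to1$, by Eq. (3.2). Since $\tau_q$ is continuous, Eq. (1.2) fails for some $\delta$ and $\eta$ if $\kappa_q$ is replaced by a larger constant.
3. Eq. (3.1) gives $1-\lambda_q(\omega)\le\kappa_q(1-\omega)$, so $e^{-\tau_q(\delta)}\le1-(1-\delta)/\kappa_q$. For fixed $\delta$, the ratio is thus at most $1+O_\delta(q^{-1/2})$.

The last example shows that the constant $1/2$ is also optimal for classes of large VC dimension, and for vanishing error as in Theorem 4.7. It reflects the familiar mixing time of the random walk on the hypercube.

**Theorem 5.3.** *Let $\mathscr C$ consist of all Boolean functions on $[n]$, and let $D$ be uniform. Then $(1+o(1))\,n\ln n$ classical samples identify the concept with error $o(1)$. For every fixed $\beta\in(0,1/2)$, any learner with $(1/2-\beta)\,n\ln n$ quantum samples has error $1-o(1)$.*

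**Proof:** The first statement is the classical Coupon Collector bound.

For the second, let $t:=(1-\beta)(n\ln n)/2$. Measuring $j$ in Eq. (2.4) yields at least $(1/2-\beta)\,n\ln n$ samples with probability $1-o(1)$. So it suffices to consider the states $\Psi_c^t$. Their Gram matrix is the $n$-th tensor power of $\left(\begin{smallmatrix}1&\omega\\ \omega&1\end{smallmatrix}\right)$, where $\omega^2=n^{\beta-1}$. By Lemma 5.1, the success probability under the uniform prior is at most
$$\Big(\frac{1+\sqrt{1-\omega^2}}2\Big)^n\ \le\ e^{-n\omega^2/4}\ =\ e^{-n^\beta/4},$$
which tends to $0$. ∎

## A Properties of classical learners

**Proof of Lemma 4.1:** Let $\mathbf x=(x_1,\dots,x_T)\sim D^T$. For $c$ in the support of $\pi$, let $w_c(\mathbf x)$ be the prior probability of agreeing with $c$ on all of $\mathbf x$. Define $g_c(\mathbf x):=\ln(w_c(\mathbf x)/\pi(c))$, and let $m_c$ and $v_c$ be its mean and variance. The posterior probability of $c$ is $e^{-g_c(\mathbf x)}$, so $\mathrm H(C|Z^T)=\mathbb E\,m_C$.

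Let $\mathbf x^{-i}$ be $\mathbf x$ with $x_i$ omitted. The Efron–Stein inequality [7, Theorem 3.1] gives
$$v_c\ \le\ \sum_{i=1}^T\mathbb E_{\mathbf x}\ln^2\frac{w_c(\mathbf x)}{w_c(\mathbf x^{-i})}.$$
The ratio is the conditional probability of the $i$-th label given the others. When we average over $c\sim\pi$, each term becomes an average of expressions $\sum_bp_b\ln^2p_b$, for distributions $p$ on $q$ labels. As $y\ln^2y\le1$ on $[0,1]$, we get $\mathbb E\,v_C\le qT$.

Let $A(c|\mathbf x,\mathbf y)$ be the probability that the learner outputs $c$ on points $\mathbf x$ with labels $\mathbf y$. Define
$$a_c:=\mathbb E_{\mathbf x}\big[A(c|\mathbf x,c(\mathbf x))\,e^{g_c(\mathbf x)}\big].$$
Grouping the concepts by their labels,
$$\mathbb E\,a_C\ \le\ \mathbb E_{\mathbf x}\sum_{\mathbf y}\Pr[C(\mathbf x)=\mathbf y]\sum_cA(c|\mathbf x,\mathbf y)\ =\ 1.$$

Let $k:=2/(1-\delta)$. By the Chebyshev inequality, $g_c\ge m_c-\sqrt{kv_c}$ except with probability $1/k$. The learner outputs $c$ with probability at least $2/k$, so $a_c\ge k^{-1}\exp(m_c-\sqrt{kv_c})$. We take logarithms, average over $c$, and apply the Jensen inequality to get
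$$\mathbb E\,m_C\ \le\ \sqrt{kqT}+\ln k\ \le\ 2\sqrt{kqT}\ =\ H_0.$$
This is the claimed bound. ∎

**Proof of Lemma 4.2:** For distinct concepts $c,c'$, their labels on $T$ random points coincide with probability $(1-d(c,c'))^T$. In that event the learner is correct for at most one of them. So $(1-d(c,c'))^T\le2\delta$. By concavity, $m$ fresh samples contradict any given wrong concept with probability at least
$$1-(2\delta)^{m/T}\ \ge\ (1-2\delta)\,m/T.$$

We may assume that the learner first permutes its samples at random. Run it twice, with independent internal randomness, on two sets of $T$ samples that share $T-m$ samples. Let the outputs be $h_1$ and $h_2$. Output $h_1$ if it agrees with $m$ further samples, and $h_2$ otherwise. This uses $T+2m$ samples.

Fix $c$. Let $a\le\delta$ be the error probability of one run, and let $X_i:=\mathbf 1[h_i=c]$. The probability of success given the samples is a symmetric function $g$ of them. Its Hoeffding decomposition [11] provides numbers $u_k\ge0$ such that the conditional expectation of $g$ given $j$ of the samples has variance $\sum_{k\ge1}\binom jku_k$. Hence
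$$\operatorname{Cov}(X_1,X_2)=\sum_{k\ge1}\binom{T-m}ku_k\ \le\ \Big(1-\frac mT\Big)\operatorname{Var}(g)\ \le\ \Big(1-\frac mT\Big)a(1-a).$$
It follows that
$$\Pr[X_1=0,\ X_2=1]=a(1-a)-\operatorname{Cov}(X_1,X_2)\ \ge\ \frac{am}{2T}.$$
A correct $h_1$ is never rejected. So the new error is at most $a\big(1-\frac12(1-2\delta)(m/T)^2\big)$, and the lemma follows from $a\le\delta$. ∎
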